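\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\hB}{\hat{\mathcal{B}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Dsrc}{\mathcal{D}_{\mathrm{src}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\oV}{\overline{V}}
\newcommand{\uV}{\underline{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tOm}{\widetilde{\Omega}}
\allowdisplaybreaks

\title{Hybrid Transfer Reinforcement Learning:\\ A Short Proof of the Sample Complexity Bound}
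\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Offline data from an environment with shifted dynamics can lower the cost of online reinforcement learning when the shift is separable. Qu, Shi, Panaganti, You and Wierman quantified this gain for their algorithm HySRL. We give a short analysis of the same algorithm, in which one lemma on clipped recursions bounds the length of both of its steps. This proves their theorem for accuracy $\eps\le 1/S$, where $S$ is the number of states. For larger $\eps$ a factor $1+S\eps$ appears, and an example shows that the statement about HySRL is false without it. We then change the second step of the algorithm and obtain the originally stated bound, under the original hypotheses, for every $\eps\in(0,1]$.
\end{abstract}

\section{Introduction}

Interaction is the main expense in online reinforcement learning (RL), and data from a related environment are often available for free. \citet{qu} call the problem of combining the two \emph{hybrid transfer RL} (HTRL). Their algorithm HySRL first finds the set $\cB$ of state-action pairs whose dynamics have changed, and then relearns only those pairs. Their main result, Theorem~2 of that paper, concerns a $\sigma$-reachable target and a $\beta$-separable shift. It states that, given $\tOm(H^3/\eps^2+S/\beta^2)$ source samples per pair, HySRL finds an $\eps$-optimal policy from $\tO(N_\star)$ target samples, where
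\begin{equation}\label{eq:N}
N_\star=\min\left(\frac{H^3SA}{\eps^2},\ \frac{H^3|\cB|}{\eps^2}+\frac{H^2S^2A}{(\sigma\beta)^2}\right).
\end{equation}
The original proof treats the two steps separately. The first needs a reward-free guarantee for a special class of rewards. The second needs several comparisons between empirical and true variances. This suggests a question:
\begin{quote}\emph{Is there one elementary argument behind both steps of HySRL?}\end{quote}

\paragraph{Contributions.} We give such an argument, and we determine the range of $\eps$ in which the bound holds.
\begin{itemize}
\item We analyze HySRL with its original bonuses and stopping rules (Theorem~\ref{thm:main}). Shift identification is correct because its uncertainty function, suitably discounted, is a supermartingale under every policy. A quadratic potential absorbs the variance bonus of the second step, after which both steps have the same form. The whole proof is Appendix~\ref{app:main}.
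\item Theorem~\ref{thm:main} carries a factor $1+S\eps$, so it coincides with the original statement when $\eps\le1/S$. The factor comes from a lower-order term that the original proof discards. No analysis of HySRL can omit it (Proposition~\ref{prop:lower}).
\item With a different second step, the factor disappears and \eqref{eq:N} is attained for all $\eps\in(0,1]$ (Theorem~\ref{thm:full}). This takes an additional argument, given in Appendix~\ref{app:full}.
\end{itemize}

\subsection{Related work}

\paragraph{Transfer RL with dynamics shifts.} The only proof of the HySRL guarantee that we know is that of \citet{qu}. Their minimax lower bound for general HTRL is a separate result, which we do not revisit. \citet{wu} study a different model, in which the learner is given upper bounds on the shift.

\paragraph{Finite-sample analysis of online and reward-free RL.} HySRL is built on RF-Express and BPI-UCBVI \citep{menard}, and our proof that its output is $\eps$-optimal is a shortened form of the induction in that paper. Paying a factor $1+1/H$ per step goes back to \citet{azar}. For change of measure by Hellinger distance see \citet{foster}, and for the supermartingale that controls visit counts see \citet{dann}. Telescoping squared values to bound variances is used by \citet{mvp}. From \citet{lee} we take the separation of the variance from the $1/n$ term and the quadratic potential. Appendix~\ref{app:full} also uses their bonus and their notion of quasi-optimism.

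\paragraph{Lower-order terms.} For time-independent transitions, the bounds of \citet{mvp} and \citet{lee} have a lower-order term quadratic in $S$. \citet{zcld} remove it for time-dependent transitions, where the optimal rate is larger by a factor $H$, through a union bound over \emph{profiles} of visit counts. We combine their profiles with the leave-one-out method of \citet{aky}, in the finite-horizon form of \citet{cui}. To do so we plan on a fresh random subsample in each episode, a device studied in adaptive data analysis by \citet{blanc}. We have not seen the resulting Lemma~\ref{lem:decouple} elsewhere.

\paragraph{Notation.} Let $[n]=\{1,\dots,n\}$. For a distribution $q$ and a function $f$, the mean is $qf$ and the variance is $\Var_q(f)$. Constants in $O(\cdot)$ are absolute. The symbols $\tO$ and $\tOm$ also hide powers of logarithms of $S,A,H,1/\eps,1/\delta,1/\sigma,1/\beta$.

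\section{Hybrid Transfer RL}

\paragraph{Background.} The target is an episodic Markov decision process with $S$ states, $A$ actions, horizon $H$, rewards $r\in[0,1]$ and initial distribution $\rho$. Write $x=(s,a)$ for an element of $\cX=\cS\times\mathcal A$, and $p_x$ for its time-independent transition law. The target's value functions are $V_h^\pi$ and $V_h^\star$, and $\E^\pi$ is expectation over a target trajectory $x_h=(s_h,a_h)$, $h\in[H]$. A policy is $\eps$-optimal if $\rho V_1^\star-\rho V_1^\pi\le\eps$. One episode costs $H$ samples. All functions with index $H+1$ are zero.

The source differs only in its transition laws $p_x^{\mathrm{src}}$. The dataset $\Dsrc$ holds independent draws from each $p_x^{\mathrm{src}}$. As in \citet{qu}, the \emph{shifted region} $\cB=\{x:p_x\ne p_x^{\mathrm{src}}\}$ is nonempty, and HySRL may evaluate $r$ and averages under $\rho$.

\begin{assumption}[$\beta$-separable shift and $\sigma$-reachability]\label{ass}
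For known $\beta,\sigma\in(0,1]$, every $x\in\cB$ has $\TV(p_x,p_x^{\mathrm{src}})\ge\beta$, and every $x\in\cX$ has $\max_{\pi,h}\mathbb P^\pi(x_h=x)\ge\sigma$.
\end{assumption}

\subsection{The HySRL algorithm}

We recall Algorithms 1--3 of \citet{qu}. Put
\[
g_1(n)=\log\tfrac{6SAH}{\delta}+S\log(8e(n+1)),\qquad g_2(n)=\log\tfrac{6SAH}{\delta}+\log(8e(n+1)).
\]
Before each episode, every pair $x$ has an empirical law $q_x$ built from some number $n$ of samples. Set $b(x)=g_1(n)/n$ and $c(x)=g_2(n)/n$, so that $c\le b\le Sc$. If $n=0$, then $b=c=\infty$ and each clipped quantity below takes its clipping value.

If $\sigma\beta\le\eps\sqrt{S/H}$, HySRL sets $\hB=\cX$ and skips Step~1.

\paragraph{Step 1: Shift identification.} Using target samples only, compute
\begin{equation}\label{eq:W}
W_h(s)=\max_a\,\min\bigl(1,\ 4Hb(x)+q_xW_{h+1}\bigr),\qquad w=\rho W_1 .
\end{equation}
If $3\sqrt w+w>\sigma\beta/8$, play the maximizing policy for one episode and repeat. Otherwise return the set $\hB$ of pairs at which the empirical source and target laws are more than $\beta/2$ apart in total variation.

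\paragraph{Step 2: Hybrid value iteration.} Now $q_x$ uses the target samples of this step if $x\in\hB$, and the source samples otherwise. With $v_h(x)=\Var_{q_x}(\oV_{h+1})$, compute
\begin{align*}
\Gamma_h(x)&=3\sqrt{c(x)v_h(x)}+14H^2b(x)+\tfrac1Hq_x(\oV_{h+1}-\uV_{h+1}),\\
\oV_h(s)&=\max_a\,\min\bigl(H,\ r(x)+q_x\oV_{h+1}+\Gamma_h(x)\bigr),\\
\uV_h(s)&=\max_a\,\max\bigl(0,\ r(x)+q_x\uV_{h+1}-\Gamma_h(x)\bigr).
\end{align*}
Let $\pi_h(s)$ attain the maximum in $\oV_h(s)$. For $x=(s,\pi_h(s))$, set
\begin{equation}\label{eq:G}
G_h(s)=\min\Bigl(H,\ 6\sqrt{c(x)v_h(x)}+35H^2b(x)+\bigl(1+\tfrac3H\bigr)q_xG_{h+1}\Bigr).
\end{equation}
If $\rho G_1\le\eps$, return $\pi$. Otherwise play $\pi$ for one episode and repeat.

\section{Lower Bound for HySRL}

The function $g_1$ has order $S$, so the term $35H^2b$ in \eqref{eq:G} matters once $\eps$ is well above $1/S$. The following example is verified in Appendix~\ref{app:lower}.

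\begin{proposition}[Lower bound for HySRL]\label{prop:lower}
For every $S\ge2$ there is an instance with $H=S$, $A=2$ and $\sigma=\beta=|\cB|=1$ on which:
\begin{enumerate}
\item[(i)] for $\eps=1/2$, HySRL never stops if $\Dsrc$ has between $1$ and $S^4$ samples at each pair;
\item[(ii)] for $\eps=1$, HySRL collects at least $35S^5$ target samples.
\end{enumerate}
\end{proposition}

On this instance the original statement asks for $\tOm(S^3)$ source samples per pair and promises $\tO(S^4)$ target samples. Both quantities must therefore grow by a factor of order $S$, up to logarithms.

\section{HTRL with Separable Shift}

\subsection{Theoretical guarantees: HySRL}

\begin{theorem}[Sample complexity of HySRL]\label{thm:main}
Suppose Assumption~\ref{ass} holds. Let $\delta\in(0,1)$, $\eps\in(0,1]$ and $\chi=1+S\eps$, and let $\Dsrc$ have $\tOm(\chi H^3/\eps^2+S/\beta^2)$ samples at every pair. Then, with probability at least $1-\delta$, HySRL returns an $\eps$-optimal policy after $\tO(\chi N_\star)$ target samples.
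\end{theorem}

\paragraph{Comparison with the original proof.} For $\eps\le1/S$ we have $\chi\le2$, which gives Theorem~2 of \citet{qu}. Our proof imports only two standard tail bounds for i.i.d.\ samples. It needs no auxiliary reward class, reward-free error bound, Bernstein transportation inequality or law of total variance. It never compares a variance under $q_x$ with one under $p_x$, and it bounds both stopping times with the same lemma.

\subsection{Algorithm design: the full range of $\eps$}\label{sec:variant}

To remove $\chi$, we replace Step~2. The new step takes a nonempty set $\cC\subseteq\cX$ and an accuracy $\alpha$ with $1/\alpha\in\mathbb N$. For a large absolute constant $C_0$, set
\[
\iota=\log\frac{8SAH}{\alpha\delta},\qquad m=\lceil C_0\iota\rceil,\qquad \eta=\frac{\alpha}{2H^2},\qquad K=\frac{H^2|\cC|}{\alpha^2}.
\]
Let $n_0$ be the least power of two that is at least $H^3/\alpha^2$. Let $\lceil\cdot\rceil_\circ$ round up to a multiple of $\alpha/H$.

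\paragraph{Step 2$'$: Value iteration on random buckets.}
\begin{enumerate}
\item Every pair has $m$ buckets, and its samples are dealt into them cyclically. A pair in $\cC$ starts with no samples. Every other pair starts with its first $mn_0$ source samples.
\item For $t=0,\dots,K-1$, let $n_t(x)$ be the size of the smallest bucket of $x$, rounded down to a power of two (zero if that bucket is empty). Given $\xi\in[m]^{\cX}$, let $q_x$ be the empirical law of the first $n_t(x)$ samples in bucket $\xi_x$. Let $\pi^{t,\xi}$ be the maximizing policy in
\begin{equation}\label{eq:Q}
Q_h(x)=\min\Bigl(H,\ \Bigl\lceil r(x)+\frac{m}{\eta\,n_t(x)}+q_xV_{h+1}\Bigr\rceil_\circ\Bigr),\qquad V_h(s)=\max_aQ_h(s,a).
\end{equation}
Draw a fresh uniform $\xi$, play $\pi^{t,\xi}$, and add all observed transitions to the buckets.
\item Draw $m$ fresh independent uniform pairs $(t,\xi)$. Play each $\pi^{t,\xi}$ for $H^2/\alpha^2$ episodes, and return the one with the largest average return.
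\end{enumerate}

\begin{theorem}[The stated bound for all $\eps$]\label{thm:full}
Suppose Assumption~\ref{ass} holds. Let $\delta\in(0,1)$ and $\eps\in(0,1]$, and let $\Dsrc$ have $\tOm(H^3/\eps^2+S/\beta^2)$ samples at every pair. Run HySRL with Step~2$'$ in place of Step~2, taking $\cC=\hB$ and $\alpha$ smaller than $\eps$ by a suitable polylogarithmic factor. Then, with probability at least $1-\delta$, it returns an $\eps$-optimal policy after $\tO(N_\star)$ target samples.
\end{theorem}

\section{Conclusion}

Once the variance is absorbed into a potential, each step of HySRL drives down a clipped sum of inverse visit counts. This gives a short proof of its sample complexity. The extra cost at coarse accuracy belongs to the algorithm and not to the problem, since planning on random buckets removes it.

\begin{thebibliography}{99}\small
\bibitem[Agarwal et~al.(2020)]{aky} A.~Agarwal, S.~Kakade, and L.~F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. \emph{COLT}, 2020.
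\bibitem[Audibert et~al.(2009)]{ams} J.-Y. Audibert, R.~Munos, and C.~Szepesv\'ari. Exploration--exploitation tradeoff using variance estimates in multi-armed bandits. \emph{Theoretical Computer Science}, 410(19):1876--1902, 2009.
\bibitem[Azar et~al.(2017)]{azar} M.~G. Azar, I.~Osband, and R.~Munos. Minimax regret bounds for reinforcement learning. \emph{ICML}, 2017.
\bibitem[Blanc(2023)]{blanc} G.~Blanc. Subsampling suffices for adaptive data analysis. arXiv:2302.08661, 2023.
\bibitem[Cover and Thomas(2006)]{ct} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.
\bibitem[Cui and Yang(2020)]{cui} Q.~Cui and L.~F. Yang. Is plug-in solver sample-efficient for feature-based reinforcement learning? arXiv:2010.05673, 2020.
\bibitem[Dann et~al.(2017)]{dann} C.~Dann, T.~Lattimore, and E.~Brunskill. Unifying PAC and regret: Uniform PAC bounds for episodic reinforcement learning. \emph{NeurIPS}, 2017.
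\bibitem[Foster et~al.(2021)]{foster} D.~J. Foster, S.~M. Kakade, J.~Qian, and A.~Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
\bibitem[Lee and Oh(2025)]{lee} H.~Lee and M.~Oh. Minimax optimal reinforcement learning with quasi-optimism. \emph{ICLR}, 2025. arXiv:2503.00810.
\bibitem[M\'enard et~al.(2021)]{menard} P.~M\'enard, O.~D. Domingues, A.~Jonsson, E.~Kaufmann, E.~Leurent, and M.~Valko. Fast active learning for pure exploration in reinforcement learning. \emph{ICML}, 2021. arXiv:2007.13442.
\bibitem[Qu et~al.(2024)]{qu} C.~Qu, L.~Shi, K.~Panaganti, P.~You, and A.~Wierman. Hybrid transfer reinforcement learning: Provable sample efficiency from shifted-dynamics data. arXiv:2411.03810, 2024.
\bibitem[Wu et~al.(2026)]{wu} Z.~Wu, R.~Zheng, J.~Zuo, Z.~Xu, and F.~Kong. A unified algorithmic framework for hybrid reinforcement learning in tabular MDPs with shifted transition dynamics. arXiv:2607.25207, 2026.
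\bibitem[Zhang et~al.(2021)]{mvp} Z.~Zhang, X.~Ji, and S.~S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. \emph{COLT}, 2021.
\bibitem[Zhang et~al.(2024)]{zcld} Z.~Zhang, Y.~Chen, J.~D. Lee, and S.~S. Du. Settling the sample complexity of online reinforcement learning. \emph{COLT}, 2024.
\end{thebibliography}

\appendix

\section{Proof of the Lower Bound}\label{app:lower}

Let the target start at state $1$ and move from $s$ to $s+1\pmod S$ under both actions. In the source, redirect one pair to a different state. The rewards are arbitrary. Then $\sigma=\beta=|\cB|=1$, each episode acts once in each state, and every empirical law with at least one sample is exact. Along the trajectory of the current policy, \eqref{eq:G} gives
\[
\rho G_1\ge\min\Bigl(S,\ 35S^2\sum_{h=1}^Sb(x_h)\Bigr),
\]
and $b(x)\ge S/n$ at a pair with $n$ samples.

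(i) Step~1 is run. While some pair is unvisited, \eqref{eq:W} gives $w=1$. So if Step~1 stops, it returns $\hB=\cB$. In Step~2 at least $S-1$ of the pairs $x_h$ then use source data. Hence $\rho G_1\ge\min(S,35(S-1)/S)\ge2$ at all times.

(ii) Step~1 is skipped. After $t$ episodes every count is at most $t$, so $\rho G_1\ge\min(S,35S^4/t)$. Stopping thus takes at least $35S^4$ episodes of length $S$. \qed

\section{Proof of the Upper Bound for HySRL}\label{app:main}

\subsection{Good events}

For each pair, the next states recorded in $\Dsrc$, in Step~1 and in Step~2 are initial segments of three i.i.d.\ sequences. Let $q$ be the empirical law of the first $n$ terms of such a sequence, and $\mu$ its true law. We use two standard facts, valid for $y>0$.
\begin{itemize}
\item $\KL(q\|\mu)>y/n$ with probability at most $(n+1)^Se^{-y}$ \citep[Theorem~11.2.1]{ct}.
\item For fixed $f:\cS\to[0,H]$, we have $|(q-\mu)f|>\sqrt{2\Var_q(f)y/n}+3Hy/n$ with probability at most $3e^{-y}$ \citep[Theorem~1]{ams}.
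\end{itemize}
Apply the first with $y=2g_1(n)$, and the second with $y=2g_2(n)$ and $f=V^\star_{h+1}$. Each failure probability is at most $\frac{\delta}{2SAH}(8e(n+1))^{-2}$; note that the divergence is zero if $S=1$. So all these bounds hold together on an event $\cE$ of probability at least $1-\delta/4$. On $\cE$, the estimates of Step~1 satisfy
\begin{equation}\label{eq:good}
\KL(q_x\|p_x)\le2b(x),\qquad |(q_x-p_x)V_{h+1}^\star|\le2\sqrt{c(x)\Var_{q_x}(V^\star_{h+1})}+6Hc(x).
\end{equation}
So do those of Step~2, provided that $\hB\supseteq\cB$.

Within either step, let $N_t(x)$ count the visits to $x$ in the first $t$ episodes. Let $\nu_t(x)$ count those in episode $t+1$, with $\nu_t=0$ after stopping. With $0/0=0$, define
\[
Z_t(x)=\min\bigl(1,\nu_t(x)/N_t(x)\bigr),\qquad \omega_t(x)=\E[Z_t(x)\mid\text{history before episode }t+1].
\]
Put $\iota_T=\log(8SAHT/\delta)$, and note that $g_2(n)\le3\iota_T$ for $n\le TH$.

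\begin{lemma}[Visit counts]\label{lem:count}
Fix $T\ge1$ and any sampling rule. With probability at least $1-\delta/8$, every $x$ satisfies $\sum_{t<T}\omega_t(x)\le4\iota_T$.
\end{lemma}
\begin{proof}
Once $N_t\ge1$, we have $Z_t\le\log_2(N_{t+1}/N_t)$. Hence $\sum_{t<T}Z_t\le1+\log_2(TH)$. Since $e^{-z}\le1-z/2$ on $[0,1]$, successive conditioning gives $\E\exp\sum_{t<T}(\omega_t/2-Z_t)\le1$. By Markov's inequality and a union bound, with the stated probability every $x$ has
$\sum_{t<T}\omega_t\le2+2\log_2(TH)+2\log(8SA/\delta)\le4\iota_T$.
\end{proof}

\subsection{Key lemmas}

Let $\phi(y)=y(2H-y)$. This function increases from $0$ to $H^2$ on $[0,H]$.

\begin{lemma}[One-step inequalities]
If $\KL(q\|p)\le2b$ and $0\le f\le M$, then
\begin{equation}\label{eq:change}
|qf-pf|\le\tfrac1H\min(pf,qf)+4HMb .
\end{equation}
For any distribution $q$, if $0\le f\le H$ and $qf\le y\le H$, then
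\begin{equation}\label{eq:potential}
\Var_q(f)\le\phi(y)-q\phi(f).
\end{equation}
\end{lemma}
\begin{proof}
Squared Hellinger distance is at most $\KL$, so the triangle inequality in $\ell_2$ gives
$|\sqrt{qf}-\sqrt{pf}|\le\sqrt M\,\|\sqrt q-\sqrt p\|_2\le\sqrt{2Mb}$.
With $z=\min(pf,qf)$, it follows that $|qf-pf|\le2\sqrt{2Mbz}+2Mb\le z/H+2(H+1)Mb$. For \eqref{eq:potential}, expand to get $\Var_q(f)=\phi(qf)-q\phi(f)$, and use that $\phi$ is increasing.
\end{proof}

\begin{lemma}[Clipped recursions]\label{lem:clip}
Suppose a step plays at least $T$ episodes, and that \eqref{eq:good} and the conclusion of Lemma~\ref{lem:count} hold. Let $\cC\subseteq\cX$, $\kappa\ge1$ and $u_0\ge0$. Suppose that for each $t<T$, the policy $\pi$ and the estimates used in episode $t+1$ admit functions $F_h^t:\cS\to[0,1]$ and $u\ge4Hb$ with
\[
F_h^t(s)\le u(x)+q_xF_{h+1}^t\quad\text{for }x=(s,\pi_h(s)),\qquad
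u(x)\le\begin{cases}\kappa/N_t(x),&x\in\cC,\\ u_0,&x\notin\cC.\end{cases}
\]
Then $\min_{t<T}\rho F_1^t\le9Hu_0+36\kappa|\cC|\iota_T/T$.
\end{lemma}
\begin{proof}
Fix $t$ and drop it from $F$. By \eqref{eq:change}, $F_h(s)\le2u(x)+(1+1/H)p_xF_{h+1}$. Along a trajectory of $\pi$, let $\tau$ be the first $h$ with $u(x_1)+\dots+u(x_h)\ge1$, or $H+1$ if there is none. Unroll the inequality up to this stopping time. Since $(1+1/H)^H\le e$ and $F_\tau\le\mathbf 1\{\tau\le H\}$,
\[
\rho F_1\le e\,\E^\pi\Bigl[2\sum_{h<\tau}u(x_h)+\mathbf 1\{\tau\le H\}\Bigr]
\le9\,\E^\pi\min\Bigl(1,\sum_{h=1}^Hu(x_h)\Bigr)
\le9Hu_0+9\kappa\sum_{x\in\cC}\omega_t(x).
\]
The last step uses the subadditivity of $\min(1,\cdot)$. Average over $t<T$ and apply Lemma~\ref{lem:count}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:mainproof}

We work on $\cE$ and on the event of Lemma~\ref{lem:count} for each step, with the deterministic values of $T$ chosen below. The total failure probability is at most $\delta/2$.

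\paragraph{Step 1 identifies the shift.} By \eqref{eq:change} and $W_{h+1}\le1$, every pair $x=(s,a)$ satisfies
\[
p_xW_{h+1}\le(1+1/H)\min\bigl(1,\,4Hb(x)+q_xW_{h+1}\bigr)\le(1+1/H)W_h(s).
\]
Hence $\E^\pi W_h(s_h)\le ew$ for every policy $\pi$ and every $h$. Given $x$, choose $\pi$ and $h$ that reach it with probability at least $\sigma$. At stopping $w\le(\sigma\beta/24)^2$, so
\[
\sigma\min\bigl(1,4Hb(x)\bigr)\le\E^\pi W_h(s_h)\le e(\sigma\beta/24)^2 .
\]
Thus $b(x)<\beta^2/16$, and Pinsker's inequality gives $\TV(q_x,p_x)\le\sqrt{b(x)}<\beta/4$. The source estimates also have error below $\beta/4$, because $n\ge\tOm(S/\beta^2)$ gives $g_1(n)/n<\beta^2/16$. The test at level $\beta/2$ therefore returns $\hB=\cB$.

\paragraph{Length of Step 1.} Until it stops, $4\sqrt w\ge3\sqrt w+w>\sigma\beta/8$. Apply Lemma~\ref{lem:clip} with $F=W$, $u=4Hb$, $\cC=\cX$, $\kappa=12HS\iota_T$ and $u_0=0$. If $T$ episodes are played, then $(\sigma\beta/32)^2<432HS^2A\iota_T^2/T$. This fails for some $T=\tO(HS^2A/(\sigma\beta)^2)$. So Step~1 uses $\tO(H^2S^2A/(\sigma\beta)^2)$ samples.

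\paragraph{Step 2 returns an $\eps$-optimal policy.} In both branches $\hB\supseteq\cB$, so \eqref{eq:good} applies. We show by backward induction that
\begin{equation}\label{eq:ind}
\uV_h\le V_h^\star\le\oV_h,\qquad \oV_h-\uV_h\le G_h,\qquad \oV_h-V_h^\pi\le G_h .
\end{equation}
Assume this at $h+1$. Pairs with no samples are covered by the clipping, so fix a pair $x$ with samples. We omit $x$ and the index $h+1$, and write $v=v_h(x)$, $\Gamma=\Gamma_h(x)$ and $\Delta=q(\oV-\uV)\le qG$.

The triangle inequality for standard deviations gives $\sqrt{\Var_q(V^\star)}\le\sqrt v+\sqrt{H\Delta}$. Also $2\sqrt{cH\Delta}\le\Delta/H+H^2c$. So \eqref{eq:good} yields
\[
|(q-p)V^\star|\le2\sqrt{cv}+\Delta/H+7H^2b\le\Gamma-7H^2b .
\]
This proves the first claim in \eqref{eq:ind}. Now let $x=(s,\pi_h(s))$. Apply \eqref{eq:change} to $V^\star-V^\pi$, which lies between $0$ and $G\le H$. We get
\begin{align*}
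\oV_h(s)-\uV_h(s)&\le2\Gamma+qG,\\
\oV_h(s)-V_h^\pi(s)&\le\Gamma+q(\oV-V^\pi)+(q-p)V^\star+(p-q)(V^\star-V^\pi)\le2\Gamma+(1+1/H)qG .
\end{align*}
Both right sides are at most $6\sqrt{cv}+28H^2b+(1+3/H)qG$, and both left sides are at most $H$. This proves \eqref{eq:ind}. At stopping, $\rho V_1^\star-\rho V_1^\pi\le\rho G_1\le\eps$.

\paragraph{Length of Step 2.} Let $\theta=\eps/(2e^3H^2)$ and $x=(s,\pi_h(s))$. Rewards and bonuses are nonnegative, so $q_x\oV_{h+1}\le\oV_h(s)$. By \eqref{eq:potential},
\[
6\sqrt{c(x)v_h(x)}\le\frac{9c(x)}{\theta}+\theta v_h(x)\le\frac{9c(x)}{\theta}+\theta\phi(\oV_h(s))-\theta q_x\phi(\oV_{h+1}).
\]
The rescaled function $G_h'=(1+3/H)^{h-H-1}G_h$ satisfies $G'_h(s)\le6\sqrt{c(x)v_h(x)}+35H^2b(x)+q_xG'_{h+1}$. Therefore $F_h(s)\le u(x)+q_xF_{h+1}$, where
\[
F_h=\frac1H\max\bigl(0,\ G_h'-\theta\phi(\oV_h)\bigr)\in[0,1],\qquad u=\frac{9c}{\theta H}+35Hb\le\frac{362\chi Hc}{\eps}.
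\]
Until the step stops, $\rho F_1>(e^{-3}\eps-\theta H^2)/H\ge\eps/(41H)$.

Outside $\hB$, the $\tOm(\chi H^3/\eps^2)$ source samples give $u\le u_0:=\eps/(800H^2)$. On $\hB$ we have $u\le\kappa/N_t$ with $\kappa=1086\chi H\iota_T/\eps$. If $T$ episodes are played, Lemma~\ref{lem:clip} with $\cC=\hB$ gives
\[
\frac{\eps}{41H}<\frac{9\eps}{800H}+O\Bigl(\frac{\chi H|\hB|\iota_T^2}{\eps T}\Bigr).
\]
Since $9/800<1/82$, this fails for some $T=\tO(\chi H^2|\hB|/\eps^2)$, where $|\hB|$ is $SA$ or $|\cB|$ according to the branch. So Step~2 uses $\tO(\chi H^3|\hB|/\eps^2)$ samples.

\paragraph{Combining the two steps.} Step~1 is skipped exactly when $H^2S^2A/(\sigma\beta)^2\ge H^3SA/\eps^2$. In that case $\hB=\cX$ and the first entry in \eqref{eq:N} is the minimum. Otherwise $\hB=\cB$, and the second entry is at most twice the first. In both cases the total is $\tO(\chi N_\star)$. \qed

\section{Proof of the Upper Bound for All $\eps$}\label{app:full}

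\subsection{Key lemma}

In Step~2$'$, the value function tested against the data of one pair depends on the data of all the others. The next lemma controls these tests jointly by holding out one bucket per pair. Its second half imitates the usual proof that $\mu_{p^k}(E)\le\mu_p(E)^k$ for an increasing event $E$ under product measures.

\begin{lemma}[Decoupling]\label{lem:decouple}
Let $m\ge2$, and let $Y=(Y_{x,i})_{x\in\cX,\,i\in[m]}$ have independent entries. For $\xi\in[m]^\cX$, let $\Lambda_{x,i}(\xi)\ge0$ be a function of $Y_{x,i}$ and $(\xi_y,Y_{y,\xi_y})_{y\ne x}$, whose mean over $Y_{x,i}$ alone is at most $1/|\cX|$. Then there are functions $\ell_x\ge0$ of $Y$ with $\E\exp\sum_x\ell_x\le e$ such that, for every $Y$, $x$ and $i$,
\[
\Lambda_{x,i}(\xi)\le2^me^{2m\ell_x}\quad\text{for all but a fraction $(m+1)2^{-m}$ of the vectors $\xi$.}
\]
\end{lemma}
\begin{proof}
For $\zeta\in[m]^\cX$, let $M_{x,i}(\zeta)$ be the average of $\Lambda_{x,i}(\xi)$ over those $\xi$ that differ from $\zeta$ in every coordinate. With $\zeta$ uniform, put
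\[
\ell_x=\E_\zeta\log\bigl(1+M_{x,\zeta_x}(\zeta)\bigr).
\]
Fix $\zeta$ and condition on all $Y_{y,j}$ with $j\ne\zeta_y$. Then $M_{x,\zeta_x}(\zeta)$ depends only on $Y_{x,\zeta_x}$. These variables are thus independent over $x$, with means at most $1/|\cX|$. By Jensen's inequality,
\[
\E\exp\sum_x\ell_x\le\E_\zeta\E\prod_x\bigl(1+M_{x,\zeta_x}(\zeta)\bigr)\le e .
\]

Now fix $Y$, $x$ and $i$. As $M_{x,i}(\zeta)$ does not depend on $\zeta_x$, we have $\E_\zeta\log(1+M_{x,i}(\zeta))\le m\ell_x$. So $M_{x,i}(\zeta)\le e^{2m\ell_x}$ for at least half of all $\zeta$.

Draw $\zeta^1,\dots,\zeta^{m-1}$ independently and uniformly. Then draw each $\xi_y$ independently and uniformly from $[m]\setminus\{\zeta_y^1,\dots,\zeta_y^{m-1}\}$. By symmetry $\xi$ is uniform, and $\E[\Lambda_{x,i}(\xi)\mid\zeta^j]=M_{x,i}(\zeta^j)$ for each $j$. By Markov's inequality, $\Lambda_{x,i}(\xi)\le2^mM_{x,i}(\zeta^j)$ holds for all $j$, except with probability $(m-1)2^{-m}$. By independence, $M_{x,i}(\zeta^j)\le e^{2m\ell_x}$ holds for some $j$, except with probability $2^{1-m}$. Adding the two probabilities completes the proof.
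\end{proof}

\subsection{Good events}

We analyze Step~2$'$ for a fixed set $\cC\supseteq\cB$. Bucket $i$ of pair $x$ is then filled from an i.i.d.\ sequence $Y_{x,i}$ with law $p_x$, and these sequences are independent. Let $q_{x,i}^n$ be the empirical law of the first $n$ terms. For fixed $f$ and $\lambda$ with $|\lambda(f-p_xf)|\le1$, the inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives
\begin{equation}\label{eq:mgf}
\E\exp\Bigl(n\bigl[\lambda(q_{x,i}^n-p_x)f-\lambda^2\Var_{p_x}(f)\bigr]\Bigr)\le1 .
\end{equation}
For $n=0$ the exponent is read as zero.

\paragraph{A fixed comparison function.} Put
\[
U_h=V_h^\star-\eta\phi(V_h^\star),\qquad D_h(x)=\phi(V_h^\star(s))-p_x\phi(V_{h+1}^\star).
\]
The map $y\mapsto y-\eta\phi(y)$ is increasing and $1$-Lipschitz on $[0,H]$. Hence $0\le U_h\le H$, and $\Var_{p_x}(U_{h+1})\le\Var_{p_x}(V^\star_{h+1})\le D_h(x)$ by \eqref{eq:potential}. The Bellman equation and telescoping give
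\begin{equation}\label{eq:U}
r(x)+p_xU_{h+1}\le U_h(s)+\eta D_h(x),\qquad \eta\,\E^\pi\sum_hD_h(x_h)\le\alpha/2\quad\text{for every }\pi.
\end{equation}
The first relation is an equality when $a$ is optimal. Apply \eqref{eq:mgf} with $\lambda=\pm\eta$ and take a union bound. For $C_0$ large, with probability at least $1-\delta/8$,
\begin{equation}\label{eq:devU}
|(q_{x,i}^n-p_x)U_{h+1}|\le\eta D_h(x)+\frac{m}{\eta n}\qquad\text{for all $x,i,h$ and $1\le n\le n_0+KH$.}
\end{equation}

\paragraph{Profiles.} Call $\Pi=(n_t)_{t<K}$ the profile of the run. A \emph{jump} is a move of one coordinate to the next value in $0,1,2,4,\dots$. A pair in $\cC$ makes $O(\iota)$ jumps. A jump outside $\cC$ takes at least $n_0$ new samples, so there are at most $KH/n_0\le|\cC|$ of those in total. The times and pairs of the jumps determine $\Pi$. Hence $\Pi$ lies in a fixed set of size $\exp O(|\cC|\iota^2)$.

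\paragraph{Leaving out one pair.} Fix a profile in this set. Let $\cG$ be the set of multiples of $\alpha/H$ in $[0,H]$. For $z\in\cG^H$, let $V^{t,\xi,x,z}$ solve \eqref{eq:Q} with $Q_h(x)$ replaced by $z_h$ for every $h$. This function does not use the data of $x$. When $z_h=Q_h(x)$ for all $h$, it equals the solution $V$ of \eqref{eq:Q}.

Take the exponential in \eqref{eq:mgf} with
\[
n=n_t(x),\qquad\lambda=\frac1{4H},\qquad f=V_{h+1}^{t,\xi,x,z}-U_{h+1}.
\]
Let $\Lambda_{x,i}(\xi)$ be its average over $(t,h,z)$, divided by $SA$. Lemma~\ref{lem:decouple} applies and provides variables $\ell_x$ for this profile. By Markov's inequality and a union bound over profiles, with probability at least $1-\delta/8$ the realized profile has
\begin{equation}\label{eq:ell}
\sum_x\ell_x=O(|\cC|\iota^2).
\end{equation}

Call $\xi$ \emph{good} if the bound of Lemma~\ref{lem:decouple} holds for the realized profile and all $x,i$. The fraction of other $\xi$ is at most $SAm(m+1)2^{-m}\le\alpha/H$. For good $\xi$ and any $t$, write $f_h=V_h-U_h$. Keeping only the term of $\Lambda_{x,\xi_x}(\xi)$ with the given $t,h$ and $z=(Q_1(x),\dots,Q_H(x))$ shows that
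\begin{equation}\label{eq:devf}
(q_x-p_x)f_{h+1}\le\frac{\Var_{p_x}(f_{h+1})}{4H}+\frac{4HL_x}{n_t(x)},\qquad L_x=\log\bigl(SAKH|\cG|^H\bigr)+m+2m\ell_x .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:full}}

Assume \eqref{eq:devU}, \eqref{eq:ell} and the conclusion of Lemma~\ref{lem:count} with $T=K$. Put
\[
\kappa_x=2m/\eta+4HL_x,\qquad\text{so that}\qquad H^2\le\kappa_x=O\bigl(H^2\iota/\alpha+H\iota\,\ell_x\bigr).
\]

\paragraph{The gap of one policy.} Fix $t$ and a good $\xi$, and let $\pi=\pi^{t,\xi}$. First, $V_h\ge U_h$ by backward induction. Indeed, at an optimal action, \eqref{eq:devU} and \eqref{eq:U} give
\[
r(x)+\frac m{\eta\, n_t(x)}+q_xU_{h+1}\ge r(x)+p_xU_{h+1}-\eta D_h(x)=U_h(s).
\]
So $0\le f_h\le H$. Next, at $x=(s,\pi_h(s))$, the bounds \eqref{eq:devU}, \eqref{eq:devf} and $V_h\le H$ give
\begin{equation}\label{eq:e}
V_h(s)\le r(x)+p_xV_{h+1}+e_h(x),
\end{equation}
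where
\[
e_h(x)=\frac\alpha H+\eta D_h(x)+\frac{\Var_{p_x}(f_{h+1})}{4H}+\frac{\kappa_x}{\max(n_t(x),H)} .
\]
(If $n_t(x)<H$, the last term is at least $H$ and \eqref{eq:e} is trivial.) Together with \eqref{eq:U}, this yields $f_h(s)-p_xf_{h+1}\le e_h(x)+\eta D_h(x)$. Telescoping squares,
\[
\E^\pi\sum_h\Var_{p_{x_h}}(f_{h+1})\le\E^\pi\sum_h\bigl[f_h(s_h)^2-(p_{x_h}f_{h+1})^2\bigr]\le2H\,\E^\pi\sum_h(e_h+\eta D_h)(x_h).
\]
Let $E=\E^\pi\sum_he_h(x_h)$ and $J=\E^\pi\sum_h\kappa_{x_h}/\max(n_t(x_h),H)$. We have shown that $E\le\frac32\alpha+\frac12(E+\frac\alpha2)+J$, that is, $E\le\frac72\alpha+2J$. Also $V_1^\star\le U_1+\alpha/2\le V_1+\alpha/2$, and unrolling \eqref{eq:e} gives $\rho V_1\le\rho V_1^\pi+E$. Hence
\begin{equation}\label{eq:gap}
\rho V_1^\star-\rho V_1^\pi\le4\alpha+2J .
\end{equation}

\paragraph{Averaging over episodes.} Let $d_t(x)$ be the expected number of visits to $x$ under $\pi^{t,\xi}$, averaged over all $\xi$. It is the conditional mean of $\nu_t(x)$ given the history. Put $R_x=\sum_{t<K}d_t(x)/\max(n_t(x),H)$.

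Since $\nu_t\le H$ and $N_t\le2m\max(n_t,1)$, we have $\nu_t/\max(n_t,H)\le2mZ_t$. Lemma~\ref{lem:count} therefore gives $R_x=O(\iota^2)$ for every $x$. Moreover $\sum_{x\notin\cC}R_x\le KH/n_0\le|\cC|$. The vectors $\xi$ that are not good add at most $\alpha$ to the average gap. By \eqref{eq:gap} and \eqref{eq:ell}, the gap of $\pi^{t,\xi}$ averaged over all $(t,\xi)$ is at most
\[
5\alpha+\frac2K\sum_x\kappa_xR_x\le5\alpha+O\Bigl(\frac{H^2|\cC|\iota^3/\alpha+H|\cC|\iota^5}{K}\Bigr)=O(\alpha\iota^5).
\]

\paragraph{Selecting the output.} At least half of all $(t,\xi)$ have gap at most twice this average. So one of the $m$ candidates does, except with probability $2^{-m}$. By Hoeffding's inequality, all $m$ average returns are accurate to $\alpha\sqrt m$, except with probability $2me^{-2m}$. These probabilities sum to at most $\delta/8$. Thus, with probability at least $1-\delta/2$, Step~2$'$ returns a $C_1\alpha\iota^5$-optimal policy, where $C_1$ is an absolute constant.

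Choose the largest admissible $\alpha$ with $C_1\alpha\iota^5\le\eps$, so that $1/\alpha=\tO(1/\eps)$. The step then needs $mn_0=\tO(H^3/\eps^2)$ source samples per pair, and at most $(m+1)KH=\tO(H^3|\cC|/\eps^2)$ target samples.

\paragraph{Combining the two steps.} If Step~1 is skipped, take $\cC=\cX$. Otherwise recall that its analysis in Appendix~\ref{app:mainproof} needs only $\tOm(S/\beta^2)$ source samples per pair. With probability at least $1-\delta/2$, it returns $\hB=\cB$ after $\tO(H^2S^2A/(\sigma\beta)^2)$ samples. On that event the run of Step~2$'$ coincides with its run on the fixed input $\cC=\cB$, so a union bound applies. The last paragraph of Appendix~\ref{app:mainproof} now gives the total $\tO(N_\star)$. \qed

\end{document}
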